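# EXACT Q-ORDERS OF NEWTON'S METHOD UNDER SMALE'S HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under Smale's hypothesis, Newton's method for an analytic system converges at least $Q$-quadratically. We ask which exact orders $p=\lim \log e_{n+1}/\log e_n$ its errors $e_n>0$ can have, when this limit exists. We prove that in $d$ variables $p$ is an algebraic number of degree at most $d$, subject to a height bound that leaves finitely many values in each bounded interval. Every real algebraic number $p\ge2$ occurs in some finite dimension, which we determine up to a factor of $4$. In two variables we find all the orders: for instance, $5/2$ and $\sqrt6$ occur, while $7/3$ and $\sqrt5$ do not.

**Key Words:** Newton's method, Smale's hypothesis, exact $Q$-order, algebraic numbers, valuations

## 1. Introduction

A sequence with errors $e_n>0$, $e_n\to0$, is said to have *exact $Q$-order* $p$ if $\log e_{n+1}/\log e_n\to p$, and *exact $R$-order* $\rho$ if $|\log e_n|^{1/n}\to\rho$; see Cătinaş [1]. The first property holds, in particular, when $e_{n+1}/e_n^p$ has a finite positive limit. Smale [11] obtained $R$-quadratic convergence of Newton's method from data at the starting point, and da Cruz Neto and Ferreira [2] showed that the same data give $Q$-quadratic convergence. This was later extended to general majorant conditions by Ferreira and Svaiter [8]. These results bound the order from below. In one variable the exact order is always an integer, and it is natural to ask what it can be for a system.

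The closest results we know come from holomorphic dynamics. Favre and Jonsson [7] proved that, near a dominant superattracting fixed point in $\mathbb C^2$, all orbits outside a pluripolar set have the same $R$-order, which is an algebraic integer of degree at most two. Dujardin, Favre and Ruggiero [5] described the exceptional orbits for a class of skew products, where they have a second, integer, order. Our question concerns every orbit, exceptional or not, in every dimension, and the answer includes numbers that are not algebraic integers.

Our purpose is to show that, in finite dimension, the exact $Q$-orders of Newton's method under Smale's hypothesis are precisely the real algebraic numbers $p\geq 2$. An explicit arithmetic quantity $\delta(p)$ gives the number of variables needed, up to a factor of $4$ (Theorems 3 and 4). In two variables we give the complete list of orders (Theorem 5); in three or more we do not. We deduce that in each dimension there is a gap above the order $2$ (Theorem 6). No such restrictions hold for $R$-orders, even in the plane, or for $Q$-orders in Hilbert space (Theorem 7).

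## 2. Auxiliary Results

Fix $\mathbb K=\mathbb R$ or $\mathbb C$. All results hold for both choices. We give $\mathbb K^d$ the maximum norm, although exact orders do not depend on the norm, and we write $\mathbb N=\{0,1,2,\dots\}$.

Let $f$ be an analytic map from an open subset of $\mathbb K^d$ to $\mathbb K^d$. A *Newton sequence* of $f$ satisfies
$$x_{n+1}=N(x_n),\qquad N(x)=x-Df(x)^{-1}f(x).\tag{1}$$
Put
$$\beta=\|Df(x_0)^{-1}f(x_0)\|,\qquad \gamma=\sup_{k\ge2}\Big\|\frac{Df(x_0)^{-1}D^kf(x_0)}{k!}\Big\|^{\frac1{k-1}},\qquad \alpha=\beta\gamma .$$
*Smale's hypothesis* at $x_0$ is that $\alpha\le(13-3\sqrt{17})/4$ and that the domain of $f$ contains the closed ball about $x_0$ of radius $2\beta/\big(1+\alpha+\sqrt{(1+\alpha)^2-8\alpha}\big)$.

**Theorem 1.** *Under Smale's hypothesis the sequence (1) is defined and converges to a zero $\zeta$ at which $Df$ is invertible. The errors $e_n=\|x_n-\zeta\|$ satisfy $e_{n+1}\le Ce_n^2$ for some constant $C$.*

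**Proof.** See [2], Lemma 1 and Theorem 3. $\square$

Conversely, let a Newton sequence converge to a nonsingular zero. Along the sequence, $\beta$ tends to $0$ and $\gamma$ is eventually bounded, by Cauchy's estimates. So Smale's hypothesis holds at $x_n$ for all large $n$. Since orders do not depend on the first terms, the two settings give the same orders.

Let $\mathcal Q_d\subset[2,\infty]$ be the set of exact $Q$-orders of Newton sequences that converge, without terminating, to a nonsingular zero of some analytic map in $d$ variables. Adding a variable $y$ and the equation $y=0$ shows that $\mathcal Q_d\subset \mathcal Q_{d+1}$.

For a real algebraic number $p>1$, let
$$P(z)=m(z-p_1)\cdots(z-p_r),\qquad p_1=p,\quad m\geq1,$$
be its minimal polynomial, with coprime integer coefficients. Define
$$H(p)=m\prod_{i=1}^r\max\{p,|p_i|\},\qquad \delta(p)=\frac{\log H(p)}{\log p}.\tag{2}$$
Thus $H(p)$ is the Mahler measure of $z\mapsto P(pz)$, and $\delta(p)\ge r$.

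Let $\mathbb N[p]$ be the set of values at $p$ of polynomials with coefficients in $\mathbb N$. The next lemma is a weighted form of the familiar principle that the Mahler measure governs the number of distinct digit expansions in base $p$.

**Lemma 1.** *Let $p>1$ be algebraic. There are $c,C>0$ such that $\mathbb N[p]\cap[0,Cp^n]$ has at least $cH(p)^n$ elements for every $n\geq1$.*

**Proof.** Identify $X=\mathbb R[z]/(P)$ with $\mathbb R^r$ by the basis $1,z,\dots,z^{r-1}$. Write $X=U\oplus V$, where $U$ and $V$ are invariant under multiplication by $z$, with eigenvalues of modulus at most $p$ on $U$ and greater than $p$ on $V$. The symmetric convex set
$$K_n=\{p^nu+z^nv:\ u\in U,\ v\in V,\ \|u\|\le1,\ \|v\|\le1\}$$
has volume $c\,(H(p)/m)^n$, where $c$ is the volume of $K_0$.

Let $\Lambda_n\subset X$ be the image of the integer polynomials of degree less than $n+r$. It is a finitely generated subgroup of $\mathbb Q^r$ containing $\mathbb Z^r$, hence a lattice. By Gauss's lemma, an integer polynomial divisible by $P$ has leading coefficient divisible by $m$. Therefore the $m^n$ polynomials $\sum_{j=r}^{n+r-1}c_jz^j$ with $c_j\in\{0,\dots,m-1\}$ are distinct in $\Lambda_n/\mathbb Z^r$, and $\Lambda_n$ has covolume at most $m^{-n}$.

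By averaging, some translate of $K_n$ contains at least $cH(p)^n$ points of $\Lambda_n$. Subtracting one of these points from all of them, we see that $2K_n$ does too.

Each $\lambda\in\Lambda_n\cap2K_n$ is represented by an integer polynomial $g$, and also by a real polynomial $b=2p^nu+2z^nv$ with $u,v$ as above. Both have degree less than $n+r$, so $g-b=PQ$ with $Q$ real and $\deg Q<n$. Round the coefficients of $Q$ to integers to obtain $\widetilde Q$. Then
$$g_\lambda=g-P\widetilde Q=b+P(Q-\widetilde Q)$$
is an integer polynomial representing $\lambda$.

Let $L$ be $2$ plus the sum of the absolute values of the coefficients of $P$. Put $L_j=L+\lceil2p^n\rceil$ for $j<r$, and $L_j=L$ for $r\le j<n+r$. The $j$-th coefficient of $g_\lambda$ has absolute value at most $L_j$. Hence the numbers $g_\lambda(p)+\sum_jL_jp^j$ belong to $\mathbb N[p]$ and are at most $2\sum_jL_jp^j\le Cp^n$. They are distinct for distinct $\lambda$, because an integer polynomial vanishing at $p$ is divisible by $P$. $\square$

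Let $\mathcal O_d$ be the ring of holomorphic germs at $0\in\mathbb C^d$, with maximal ideal $\mathfrak m$. By a *valuation* we mean a map $\nu:\mathcal O_d\to[0,\infty]$ that vanishes on nonzero constants and satisfies
$$\nu(0)=\infty,\qquad \nu(gh)=\nu(g)+\nu(h),\qquad \nu(g+h)\ge\min\{\nu(g),\nu(h)\}.$$
The last inequality is an equality when $\nu(g)\neq\nu(h)$. We call $\nu$ *normalized* if its minimum on $\mathfrak m$ is $1$. The following bound is due to Cutkosky [3, Lemma 1.2].

**Lemma 2.** *For each integer $T\ge1$, a normalized valuation on $\mathcal O_d$ takes at most $T^d$ values in $[0,T)$.*

**Proof.** A nontrivial linear combination of germs with distinct values below $T$ has value below $T$, so it is not in $\mathfrak m^T$. Such germs are therefore linearly independent in $\mathcal O_d/\mathfrak m^T$, which has dimension at most $T^d$. $\square$

The next theorem collects known facts. It is used only to exclude square roots of primes in Theorem 5.

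**Theorem 2.** *A normalized valuation $\nu$ on $\mathcal O_2$ that takes a finite irrational value is finite on nonzero germs. It has an irrational skewness $\sigma>1$ and a finite thinness $A(\nu)$, with the following properties.*

(a) *Its values on nonzero germs lie in $\mathbb Q_{\ge0}+\mathbb N\sigma$, and some positive integer multiple of $\sigma$ is a value.*

(b) *$A(\nu)=\mu\sigma+q$, where $\mu\ge1$ is an integer and $q\le2-\mu$ is rational. If $\mu=1$, then in suitable local coordinates $\nu(\sum c_{ij}u^iv^j)=\min\{i+j\sigma:c_{ij}\ne0\}$.*

(c) *Let $N$ be a holomorphic germ with $N(0)=0$, $DN(0)=0$ and $J=\det DN\not\equiv0$. If $\nu'$ is a second such valuation and $\nu(h\circ N)=c\,\nu'(h)$ for all $h$, then $cA(\nu')=A(\nu)+\nu(J)$.*

**Proof.** These are the irrational quasimonomial valuations of Favre and Jonsson; see [6] and [7, §§1.3–1.7]. In their notation, an irreducible germ $\phi$ of multiplicity $m(\phi)$ has value $m(\phi)$ times the skewness of $\nu\wedge\nu_\phi$. This infimum is either $\nu$, which happens for some $\phi$, or a divisorial valuation, whose skewness is rational. This gives (a).

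Part (b) follows from $A(\nu)=2+\int_1^\sigma\mu(s)\,ds$. Here the multiplicity $\mu(s)$ is a nondecreasing step function with positive integer values, rational jump points and last value $\mu$. The case $\mu=1$ is that in which $\nu$ is dominated by the valuation of a smooth curve, and so is monomial. Part (c) is the Jacobian formula; see Gignac and Ruggiero [9, Proposition 2.4]. $\square$

## 3. Exact Orders of Convergence

We first find the restriction on the order, and then construct systems with prescribed orders. Valuations were used to prove that growth rates of maps are algebraic in [7] and by Dang and Favre [4]. Here we attach valuations to a single sequence and count their values.

**Lemma 3.** *Let a Newton sequence in $d$ variables converge, without terminating, to the nonsingular zero $0$, with exact $Q$-order $p$. Then $p<\infty$, and there are normalized valuations $\nu_0,\nu_1,\dots$ on $\mathcal O_d$ such that*
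$$\nu_j(h\circ N)=p\,\nu_{j+1}(h)\qquad\text{for all } h\in\mathcal O_d,\ j\geq0.\tag{3}$$

**Proof.** After complexification if $\mathbb K=\mathbb R$, the map $N$ is a holomorphic germ with $N(0)=0$ and $DN(0)=0$. Fix a nonprincipal ultrafilter $\omega$ on $\mathbb N$. Taking limits in $n$ along $\omega$, with $\log 0=-\infty$, define
$$\nu_j(h)=\lim_\omega\frac{\log|h(x_{n+j})|}{\log e_{n+j}}.$$
Germs are bounded near $0$, and $|g+h|\le2\max\{|g|,|h|\}$, so $\nu_j$ is a valuation.

If $h\in\mathfrak m$, then $h(x)=O(\|x\|)$, so $\nu_j(h)\ge1$. Some coordinate function $\ell_j$ satisfies $|\ell_j(x_{n+j})|=e_{n+j}$ on a set of indices belonging to $\omega$. Thus $\nu_j(\ell_j)=1$, and $\nu_j$ is normalized. If $p<\infty$, then (3) follows from (1) and the definition of $p$.

Suppose that $p=\infty$. The maps $\widehat\nu_j(h)=\lim_\omega\log|h(x_n)|/\log e_{n+j}$ are also valuations, so the sets $\mathfrak p_j=\{h:\widehat\nu_j(h)=\infty\}$ are prime ideals. Since $e_n$ eventually decreases, $\mathfrak p_{j+1}\subset\mathfrak p_j$. The germ $h=\ell_{j+1}\circ N^{j+1}$ has $\widehat\nu_{j+1}(h)=1$ and $\widehat\nu_j(h)=\infty$, so every inclusion is strict. This is impossible, because $\mathcal O_d$ has Krull dimension $d$. $\square$

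**Theorem 3.** *Every $p\in\mathcal Q_d$ is an algebraic number, and*
$$\deg p\le\delta(p)\le d.\tag{4}$$
*In particular, $\mathcal Q_d$ has finitely many elements in each bounded interval.*

**Proof.** Translate the zero to the origin and apply Lemma 3. By (3), $\nu_0(\ell_j\circ N^j)=p^j$ for all $j$. Taking products of these germs shows that every element of $\mathbb N[p]$ is a value of $\nu_0$. Lemma 2 gives
$$\#\big(\mathbb N[p]\cap[0,T)\big)\le T^d,\qquad T=1,2,\dots\tag{5}$$

If $p$ were transcendental, the sums $\sum_{j=0}^dc_jp^j$ with $c_j\in\{0,\dots,L-1\}$ would be $L^{d+1}$ distinct numbers of size $O(L)$. This contradicts (5) for large $L$. So $p$ is algebraic, and Lemma 1 and (5) give
$$cH(p)^n\le(Cp^n+1)^d\qquad\text{for all } n\geq 1.$$
Taking $n$-th roots and letting $n\to\infty$, we get $H(p)\le p^d$, which proves (4).

If $p\le B$, then $P$ has degree at most $d$ and coefficients bounded by $2^rH(p)\le(2B)^d$. There are finitely many such polynomials. $\square$

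This proof does not use $DN(0)=0$. Hence (4) also holds for any orbit converging with exact $Q$-order $p>1$ to a fixed point of an analytic map in $d$ variables.

For the constructions we write $y=(y_0,\dots,y_{d-1})$. For $a\in\mathbb N^d$, let $y^a$ be the corresponding monomial and $|a|$ its degree.

**Lemma 4.** *Let $p\geq 2$ and $w\in(0,\infty)^d$. Let $G$ be a polynomial map each of whose components has one of the forms*

(I) $\ G_i=y^{a_i}$, *with* $a_i\cdot w=pw_i$;

(II) $\ G_i=y^{a_i}-y^{b_i}$, *with* $a_i\cdot w=b_i\cdot w<pw_i$.

*Assume that all these monomials have degree at least $2$, and that the matrix $M$ with rows $a_i$ in case (I) and $a_i-b_i$ in case (II) is invertible. Let $f(y)=y+\widetilde G(y)$, where $\widetilde G$ is obtained from $G$ by dividing each monomial $y^a$ by $|a|-1$. Then $f$ has a real Newton sequence converging to $0$ with $e_{n+1}/e_n^p\to1$. In particular, $p\in\mathcal Q_d$.*

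**Proof.** We have $Df(0)=I$, and Euler's identity gives $Df(y)y-f(y)=G(y)$. So, near $0$, the Newton step from $y$ to $y'$ is
$$Df(y)\,y'=G(y).\tag{6}$$
For $y$ with positive coordinates and an exponent $c=(c_0,\dots,c_{d-1})$, put
$$\theta_c=\frac1{|c|-1}\sum_kc_k\frac{y'_k}{y_k}.$$
In the two cases, the $i$-th equation of (6) reads
$$y^{a_i}(1-\theta_{a_i})=y_i',\qquad\qquad y^{a_i}(1-\theta_{a_i})=y^{b_i}\Big(1-\theta_{b_i}+\frac{y_i'}{y^{b_i}}\Big).\tag{7}$$

We seek a sequence with coordinates
$$x_{n,i}=\exp(-tp^nw_i+\xi_{n,i}),$$
where $t$ is large, $\xi_n\in\mathbb R^d$ and $\|\xi_n\|\le1$. Put $y=x_n$ and $y'=x_{n+1}$. The numbers $(p-1)w_k$, and $pw_i-b_i\cdot w$ in case (II), are positive; let $\kappa$ be the least of them. All the quotients $y_k'/y_k$ and $y_i'/y^{b_i}$ are then $O(\exp(-\kappa tp^n))$, uniformly in $n$, $t$ and $\xi$.

For large $t$ we may therefore take logarithms in (7). The terms linear in $t$ cancel, by (I) and (II), and (7) becomes equivalent to
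$$M\xi_n=B\xi_{n+1}+\eta_n(\xi_n,\xi_{n+1}).\tag{8}$$
Here $B$ is diagonal, with entry $1$ in case (I) and $0$ in case (II). The functions $\eta_n$ are continuous and satisfy $\|\eta_n\|\le C\exp(-\kappa tp^n)$.

Let $R=\max\{2,2\|M^{-1}\|\}$, and take $t$ so large that $C\exp(-\kappa tp^n)\le R^{-n-1}$ for all $n\geq0$. The sequences with $\|\xi_n\|\le R^{-n}$ for all $n$ form a compact convex subset of $\ell^\infty$, on which norm convergence and coordinatewise convergence agree. The continuous map
$$(\xi_n)\mapsto\big(M^{-1}(B\xi_{n+1}+\eta_n(\xi_n,\xi_{n+1}))\big)$$
sends this set into itself. By Schauder's theorem it has a fixed point, which solves (8).

For large $t$, all the resulting points $x_n$ lie where $Df$ is invertible, so they form a Newton sequence. Finally, $\log e_n=-tp^n\min_iw_i+o(1)$, whence $e_{n+1}/e_n^p\to1$. $\square$

To apply this lemma, define polynomials by $W_0=1$ and $W_{j+1}=zW_j-1$. For $p>2$ put
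$$w_j=W_j(p)=1+(p-2)\frac{p^j-1}{p-1},\qquad\text{so that}\qquad w_j>\frac{p-2}{p-1}\,p^j.\tag{9}$$
The binomial in the next proof is modelled on MacLane's key polynomials [10].

**Lemma 5.** *Let $p>2$ be algebraic with minimal polynomial $P$, let $d\ge2$, and let $w=(w_0,\dots,w_{d-1})$ be given by (9). Suppose that*
$$P=\sum_{j=0}^{d-1}(a_j-b_j)W_j,$$
*where $a,b\in\mathbb N^d$, $|a|,|b|\ge2$ and $a\cdot w<pw_{d-1}$. Then $p\in\mathcal Q_d$.*

**Proof.** Take
$$G=(y_0y_1,\ y_0y_2,\ \dots,\ y_0y_{d-1},\ y^a-y^b).$$
The first $d-1$ components have the form (I), since $w_0+w_{j+1}=pw_j$. The last has the form (II), since $(a-b)\cdot w=P(p)=0$.

The common kernel of the first $d-1$ rows of $M$ is spanned by $(1,-1,\dots,-1)=(W_j(0))_j$. On this vector the last row takes the value $P(0)\ne0$. So $M$ is invertible and Lemma 4 applies. $\square$

**Theorem 4.** *Every real algebraic number $p\ge2$ belongs to some $\mathcal Q_d$. The least such dimension $d(p)$ satisfies*
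$$\delta(p)\le d(p)<4\,\delta(p),\tag{10}$$
*and*
$$d(p)<\delta(p)+\frac{\log2}{\log p}\deg p+1\qquad\text{if } p\ge3.\tag{11}$$
*If $p=k/m$ in lowest terms, then $m\le p^{d-1}$ is necessary for $p\in\mathcal Q_d$, and $m\le\big(1-(p-1)^{-2}\big)p^{d-1}$ is sufficient.*

**Proof.** The lower bound and the necessary condition follow from Theorem 3. If $p$ is an integer, then $\delta(p)=1$, and Lemma 4 with $d=1$ and $G=y^p$ gives $d(p)=1$. We may thus assume that $p>2$ is not an integer.

We claim that $p\in\mathcal Q_d$ whenever
$$p^d\ge2^{r-1}H(p)\,\frac{p-1}{p-2}.\tag{12}$$
This inequality implies $d>r$, because $H(p)\ge p^r$. Separate the positive and negative coefficients to write $P=P_+-P_-$. Since $zW_j=W_{j+1}+W_0$, each power $z^j$ is a combination of $W_0,\dots,W_j$ with coefficients in $\mathbb N$. Hence $P_+=\sum a_jW_j$ and $P_-=\sum b_jW_j$ with $a,b\in\mathbb N^d$.

We have $P_+(p)=P_-(p)\ge p^r>1$, so neither polynomial is the constant $0$ or $1$. As $W_j(2)=1$, this gives $|a|=P_+(2)\ge2$ and $|b|=P_-(2)\ge2$. Moreover, by (12) and (9),
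$$a\cdot w=\frac{P_+(p)+P_-(p)}2\le\frac m2\prod_{i=1}^r(p+|p_i|)\le2^{r-1}H(p)<pw_{d-1}.$$
Lemma 5 proves the claim.

If $p\ge3$, then $(p-1)/(p-2)\le2$, and (11) follows. In general $P(2)$ is a nonzero integer, so
$$1\le|P(2)|\le(p-2)\,m\prod_{i=2}^r(2+|p_i|)\le\frac{p-2}{p}\,2^{r-1}H(p).\tag{13}$$
Thus (12) holds if $p^d\ge4^{r-1}H(p)^2$, and hence if $d\ge2\delta(p)+2r-2$. Since $r\le\delta(p)$, this proves (10).

Finally, let $p=k/m$ with $m\geq2$. Then $P=mW_1-(k-m)W_0$ and $k-m\ge2$. For $d\geq2$, Lemma 5 shows that
$$m(p-1)<pw_{d-1}\quad\Longrightarrow\quad p\in\mathcal Q_d.\tag{14}$$
The stated sufficient condition forces $d\geq 2$ and, by (9), implies the inequality in (14). $\square$

In two variables the answer is complete.

**Theorem 5.** *A real number $p\ge2$ belongs to $\mathcal Q_2$ if and only if one of the following holds:*

(i) *$p=k/m$ in lowest terms, with $m^2<k$;*

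(ii) *$p$ is an algebraic integer of degree $2$, its conjugate $p'$ satisfies $|p'|\le p$, and $p^2$ is not a prime number.*

**Proof.** *Sufficiency.* Integers belong to $\mathcal Q_1$. For the other numbers in (i), apply (14) with $d=2$. There $w_1=p-1$, so the condition is $m<p$, that is, $m^2<k$.

In case (ii) we apply Lemma 4 in variables $(u,v)$. The trace $s=p+p'$ is a nonnegative integer. If $s=0$, then $p^2=bc$ with integers $b,c\ge2$, and we take $G=(v^b,u^c)$ and $w=(1,p/b)$.

Let $s\ge1$. If $p'<1$, put $j=1$. If $p'>1$, let $j$ be an integer with $p'<j<p$; one exists because $(p-p')^2$ is an integer greater than $1$. In both cases $1\le j\le s$, and $-P(j)=(p-j)(j-p')$ is a positive integer. Take
$$G=\big(u^jv,\ u^{-P(j)}v^{s-j}\big),\qquad w=(1,\ p-j).$$
The two monomials have weights $p$ and $p(p-j)$, as (I) requires, and $\det M=P(0)\ne0$. The first has degree at least $2$. So does the second: if $p'>1$, then $s-j>1$, and if $p'<1$, then its weight $p(p-1)$ exceeds the weight of either variable.

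*Necessity.* Let $p\in\mathcal Q_2$. By Theorem 3, $r\le2$ and $H(p)\le p^2$. If $r=1$, this says $m\le p$. Equality is impossible, since an integer $p$ has $m=1$, so (i) holds. If $r=2$, it says $m=1$ and $|p'|\le p$. It remains to exclude $p=\sqrt\ell$ with $\ell$ prime.

Assume that this order occurs, and take the valuations $\nu_j$ of Lemma 3. By (3), each $\nu_j$ takes the irrational value $p$ on a component of $N$, which is an element of $\mathfrak m^2$. So Theorem 2 applies to $\nu_j$. Denote the corresponding numbers by $\sigma_j,\mu_j,q_j$.

By (3), $h\circ N\neq0$ whenever $h\neq0$. This implies $J=\det DN\not\equiv0$. Indeed, otherwise choose a line through $0$ on which $N$ is not constant, and a germ $h\ne0$ vanishing on the image of that line near $0$. By the constant rank theorem, $h\circ N$ vanishes on an open set, and hence identically.

For $\lambda=\lambda_0+\lambda_1p$ with $\lambda_0,\lambda_1\in\mathbb Q$, write $[\lambda]=\lambda_1$. Since $p$ is a value of $\nu_j$, Theorem 2(a) gives
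$$\sigma_j=s_jp-t_j,\qquad s_j\in\mathbb Q_{>0},\quad t_j\in\mathbb Q_{\ge0}.$$
It follows that $[\lambda]\ge0$ for every finite value $\lambda$ of $\nu_j$. By (3) and Theorem 2(a), a positive multiple of $p\sigma_{j+1}=s_{j+1}\ell-t_{j+1}p$ is such a value. Therefore $t_{j+1}=0$.

Theorem 2(c) now gives
$$q_{j+1}=[pA(\nu_{j+1})]=[A(\nu_j)]+[\nu_j(J)]\ge\mu_js_j>0.$$
As $q_{j+1}\le2-\mu_{j+1}$, we obtain $\mu_{j+1}=1$. Thus, for $j\ge1$, the valuation $\nu_j$ is monomial with weights $1$ and $\sigma_j=s_jp$.

The value $p$ is taken by $\nu_2$ on $\mathfrak m^2$, so $p=i+b\sigma_2$ with $i,b\in\mathbb N$ and $i+b\ge2$. Hence $i=0$, $\sigma_2=p/b$, and $2\le b<p<\ell$. By (3), $p\sigma_2=\ell/b$ is a value of $\nu_1$. All rational values of $\nu_1$ are integers, so $b$ divides $\ell$. This contradicts the primality of $\ell$. $\square$

Running through the traces $0\le s\le5$, we find exactly nine orders strictly between $2$ and $3$ in the plane:
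$$\frac{1+\sqrt{13}}2,\quad 1+\sqrt2,\quad \sqrt6,\quad \frac52,\quad \frac{1+\sqrt{17}}2,\quad \frac{3+\sqrt5}2,\quad 1+\sqrt3,\quad \frac{1+\sqrt{21}}2,\quad 2\sqrt2 .$$
For example, the order $5/2$ occurs, from suitably chosen starting points, for
$$f(u,v)=\Big(u+uv,\ \ v+v^2-\tfrac12u^3\Big).$$

The orders $7/3$ and $\sqrt5$ need exactly three variables. For the first, (14) applies because $4<133/27$. For the second, Lemma 5 applies because $z^2-5=W_2+W_1-3W_0$ and $3<4\sqrt5-5$. Since $\delta(\sqrt5)=2$, the dimension $d(p)$ is not always $\lceil\delta(p)\rceil$.

The preceding results also show that an exact order above $2$ cannot be arbitrarily close to $2$ in a fixed dimension.

**Theorem 6.** *The set $\mathcal Q_d\setminus\{2\}$ has a least element $2+\varepsilon_d$, and*
$$6^{1-d}\le\varepsilon_d\le\frac1{2^d-1}.$$

**Proof.** Let $p>2$ solve $(p-2)(1+p+\dots+p^{d-1})=1$, so that $p-2\le1/(2^d-1)$. By (9), $w_d=2$, that is, $pw_{d-1}=3$. Lemma 4 applies to $G=(y_0y_1,\dots,y_0y_{d-1},y_0^3)$ and gives $p\in\mathcal Q_d$. The least element therefore exists by Theorem 3, and it satisfies the upper bound.

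If $p\in\mathcal Q_d$ and $2<p\le3$, then (13) and (4) give $p-2\ge(2p)^{1-d}\ge6^{1-d}$. $\square$

Finally, we show that these restrictions depend both on using $Q$-orders and on finite dimension. The coding of orbits in part (a) follows the mechanism found by Yamagishi [12] at points of indeterminacy; see also [5].

**Theorem 7.** (a) *Let $k\ge2$ be an integer. Every real $\rho\in[2,k+1]$ is the exact $R$-order of a real Newton sequence converging to the nonsingular zero $0$ of*
$$f(u,v)=\Big(u+\frac{uv}3,\ \ v+(v-u)\Big(v-\frac{u^k}k\Big)\Big).$$

(b) *Every positive sequence $e_n\to0$ with $e_{n+1}\le Ce_n^2$ is the error sequence of Newton's method at a nonsingular zero of a continuous quadratic map of $\ell^2$.*

**Proof.** (a) Equation (6) holds with $G=\big(uv/3,\ (v-u)(v-u^k)\big)$. For small $\eta>0$ and $j\in\{1,k\}$, let
$$S_j=\{(u,v):0<u\le\eta,\ \ u^j/2\le v\le2u^j\}.$$
On $S_1\cup S_k$ we have $G=O(uv)$ and $Df=I+O(u)$. Hence the next iterate $(u',v')$ satisfies
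$$u'=\frac{uv}3\,(1+O(u)),\qquad \frac{v'}{u'}=3\Big(\frac vu-1\Big)\Big(1-\frac{u^k}v\Big)+O(u).\tag{15}$$
In particular, $0<u'\le u^2$ for small $\eta$.

Call the curves $v=u^j/2$ and $v=2u^j$ the sides of $S_j$. By (15), $v'/u'=-3/2+O(u)$ on one side and $v'/u'=3+O(u)$ on the other. So $N$ sends any path in $S_j$ joining its two sides to a path in the strip $0<u\le\eta$ that joins $\{v<0\}$ to $\{v>2u\}$. The image has a subpath in $S_1$ joining the sides of $S_1$, and likewise for $S_k$.

Given any sequence $j_n\in\{1,k\}$, successive choices of such subpaths give nested compact parameter intervals. A point in their intersection yields a Newton sequence with $(u_n,v_n)\in S_{j_n}$ for all $n$. We have $u_n\le e_n\le2u_n$, so (15) gives $\log e_{n+1}/\log e_n=1+j_n+o(1)$. Therefore
$$\frac1n\log|\log e_n|=\frac1n\sum_{i<n}\log(1+j_i)+o(1).$$
Write $\rho=2^{1-\vartheta}(k+1)^\vartheta$ with $\vartheta\in[0,1]$, and choose $j_i=k$ on a set of density $\vartheta$.

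(b) Let $b_0,b_1,\dots$ be the standard basis of $\ell^2$, and put
$$f(y)=y+\sum_{n\geq0}\frac{e_{n+1}}{e_n^2}\,y_n^2\,b_{n+1},\qquad x_n=e_nb_n.$$
The coefficients are bounded, so $f$ is a continuous quadratic map, and $Df(0)=I$. The operator $Df(x_n)$ sends $y$ to $y+2(e_{n+1}/e_n)y_nb_{n+1}$. It is invertible and fixes $x_{n+1}$. Also $Df(x_n)x_n-f(x_n)=x_{n+1}$. Hence $N(x_n)=x_{n+1}$, and $\|x_n\|=e_n$. $\square$
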